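# How many model fits does competition-based FDR control need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-decoy competition controls the false discovery rate (FDR) at level $\alpha$, and it can start reporting once about $1/\alpha$ discoveries are available. Two approaches allow it to learn from side information. Adaptive Knockoffs reveals the target/decoy labels one at a time and may refit its model after each. RESET reveals a random subset of the decoy wins and fits only once. We ask how much power this saving can cost when both methods may use any learner.

We answer this question for RESET with any fixed number $r$ of fits and small $\alpha$. For every $k$ between $2/\alpha$ and a constant multiple of $\alpha^{-1-1/r}$, we construct a problem with at most $k$ hypotheses on which Adaptive Knockoffs, with a suitable filter, makes nearly $k$ true discoveries, while every $r$-fit procedure reports only a small fraction of that number. With RESET's default even split of the decoys, the failure occurs for every $k\ge 2/\alpha$. The exponent is optimal. Suppose that the false nulls independently win at least as often as they lose, and that $k$ is a known bound on their number. If $k$ exceeds a constant multiple of $\alpha^{-1-1/r}\log^{1-1/r}(1/\alpha)$, then $r$ fits of a computationally unrestricted learner match any filter, up to $\varepsilon k$ discoveries and a factor $1+\varepsilon$ in the level. For a single fit, the threshold is therefore of order exactly $\alpha^{-2}$.

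**Keywords:** false discovery rate control, target-decoy competition, side information, rounds of adaptivity

## 1 Introduction

In competition-based multiple testing, each of $m$ hypotheses comes with a label that records whether its observed score beat a decoy, or knockoff, score. The label of a true null is a fair coin, so the decoy wins near the top of a ranking tell us how many of the neighboring target wins are false. Barber and Candès turned this observation into a procedure that controls the FDR [1]. Its power depends on the ranking, and a good ranking often has to be learned from side information. The difficulty is that the labels are then needed twice: for learning, and for counting errors.

Adaptive Knockoffs [10], which builds on AdaPT [7], resolves this conflict sequentially. It gives up one hypothesis at a time, learns from its label, and refits. Freestone, Käll, Noble and Keich found this too slow for peptide detection and introduced RESET [4]. Their method gives the learner each decoy win with probability $s$, fits once, and counts errors using the remaining decoy wins. RESET was also the more powerful method in their comparison, which they tentatively attributed to the model used by the Adaptive Knockoffs filter. This leaves open whether a better filter could achieve something that no RESET learner can.

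We show that it can, and we determine when. Let $k$ denote the scale of the number of false nulls. Counting errors requires holding back a fraction $1-s\ge 1/(\alpha k)$ of the decoy wins. We prove that, in the worst case, learning as well as Adaptive Knockoffs with $r$ fits requires $1-s\lesssim\alpha^{1/r}$. These two demands are incompatible unless
$$k\gtrsim\alpha^{-1-1/r}.$$
The obstruction holds for every learner, even if the training probabilities differ between hypotheses and are chosen adaptively. Conversely, under a mild assumption on the false nulls, we show that above this threshold $r$ fits can emulate any filter. The two bounds agree up to a constant for $r=1$, and up to a logarithmic factor for $r\ge2$.

Earlier comparisons concern particular learners or models. Freestone, Noble and Keich [5] compared RESET with several filters empirically, and saw it fall behind in a simulation with few signals and a low FDR level. Chakraborty, Lee and Katsevich [3] derived the asymptotic power of sample splitting and of null augmentation in a Gaussian model with an unknown signal direction. We know of no earlier bound, valid for all learners, on the number of fits. Our example combines Wyner's random binning for the wiretap channel [11, 9] with pointer chasing, the usual device for separating numbers of rounds [8]. Our emulation uses an Occam-type argument [2] and an exponential bound of the kind introduced by Katsevich and Ramdas [6].

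## 2 RESET with several fits

### 2.1 Competition with side information

Hypothesis $i$ has a winning score $W_i$, features $\mathbf x_i$, and a label $L_i$, which is $1$ for a target win and $-1$ for a decoy win. We condition on the scores and features throughout. FDR control rests on the following assumption from [4].

**Assumption 1.** *Given the set of true nulls and the labels of the false nulls, the labels of the true nulls are independent and uniform on $\{\pm1\}$.*

Given a ranking, let $T(n)$ and $D(n)$ count the target and decoy wins among the top $n$ hypotheses. SeqStep+ with parameter $c$ finds the largest $n$ for which
$$\frac{c}{1-c}\cdot\frac{1+D(n)}{T(n)\vee1}\le\alpha$$
and reports the target wins among the top $n$. It controls the FDR at level $\alpha$ if, given the ranking and the false null labels, the ranked true null labels are i.i.d. with $P(L_i=1)=c$ [1, Theorem 3].

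To discuss power we also need to say something about the false nulls.

**Assumption 2.** *There is a possibly random subset $S$ of the false nulls such that, given $S$, all labels in $S$ equal $1$ and the other labels are independent and uniform on $\{\pm1\}$.*

Together with Assumption 1, this holds whenever the false null labels are independent with $P(L_i=1)\ge1/2$. Indeed, place each false null $i$ in $S$ independently with probability $2P(L_i=1)-1$.

### 2.2 Adaptive Knockoffs

Adaptive Knockoffs starts with all labels hidden. Let $T$ and $D$ count the target and decoy wins that are still hidden. If $(1+D)/(T\vee1)\le\alpha$, it stops and reports those target wins. Otherwise a *filter* selects another label to reveal. The filter may be any function of the scores, the features, the revealed labels and the counts $T$ and $D$. As in [10], we regard its random seed as part of the side information. The procedure controls the FDR under Assumption 1 [10, Theorem 1].

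### 2.3 Any number of fits controls the FDR

Draw independent uniform variables $U_i\in(0,1)$. Each hypothesis has a training probability $s_i$, initially $0$. It is a *training decoy* if $L_i=-1$ and $U_i\le s_i$, and a *pseudo target* otherwise. An ***$r$-fit procedure*** repeats the following two steps $r$ times.

1. It raises any of the $s_i$, based on the scores, the features and all earlier fits.
2. It is shown the current training decoys and performs a *fit*. This is an arbitrary, possibly randomized, computation on everything it has seen.

The last fit outputs a number $s<1$ and a ranking of some pseudo targets whose training probability is $s$. The procedure applies SeqStep+ to this ranking with $c/(1-c)=1/(1-s)$. We write $R$ for the reported set.

Single-decoy RESET is the case $r=1$ with $s_i\equiv s$, and its default is $s=1/2$. Setting $s_i=1$ reveals label $i$ outright, so the definition also allows labels to be revealed in batches. The number $r$ counts rounds of feedback from the labels. It places no limit on computation.

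**Proposition 1.** *Under Assumption 1, every $r$-fit procedure controls the FDR at level $\alpha$.*

*Proof.* Condition on the true null set, the false null labels, the learner's seed and everything revealed. This imposes a separate constraint on each pair $(L_i,U_i)$. For a ranked true null, the constraint only excludes the event $\{L_i=-1,\ U_i\le s\}$. The ranked true null labels are therefore i.i.d. with $P(L_i=1)=1/(2-s)=c$. ∎

The "+1" in SeqStep+ shows that
$$R\neq\emptyset\quad\text{implies}\quad 1-s\ge\frac1{\alpha m}.\tag{1}$$

## 3 The price of fitting only $r$ times

### 3.1 No learner can make up for a missing fit

The following theorem is proved in Supplementary Section S.1.

**Theorem 1.** *Fix $r\ge1$ and $\varepsilon\in(0,1/3)$. There is a constant $C=C(r,\varepsilon)$ with the following property. For every $\alpha\le1/C$ and every integer $k\ge2/\alpha$, there is a problem with $m\le k$ hypotheses and a random set of true nulls, in which Assumption 1 holds and every false null is a target win, such that:*

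*(a) Adaptive Knockoffs with a suitable filter, run at any level of at least $2/k$, reports at least $(1-\varepsilon)k$ true discoveries with probability at least $1-\varepsilon$. So does a suitable $(r+1)$-fit procedure.*

*(b) Every $r$-fit procedure at level $\alpha$ satisfies*
$$P\left(|R|\ge\varepsilon k\ \text{ and }\ 1-s\ge(C\alpha)^{1/r}\right)\le\varepsilon.$$

The learner in (b) may know the distribution of the problem. In two cases the condition on $s$ holds automatically.

**Corollary 1.** *In the problem of Theorem 1, $P(|R|\ge\varepsilon k)\le\varepsilon$ holds*

*(i) for every $r$-fit procedure, if $k\le C^{-1/r}\alpha^{-1-1/r}$;*

*(ii) for every $r$-fit procedure with $s\le1/2$, however large $k$ is, if $\alpha\le2^{-r}/C$.*

*Proof.* In (i), inequality (1) gives $1-s\ge1/(\alpha k)\ge(C\alpha)^{1/r}$ whenever anything is reported. In (ii), $1-s\ge1/2\ge(C\alpha)^{1/r}$. ∎

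The example is a chain of locks. The positions of a first group of true nulls encode where to look for a second group. The second group encodes where to look for a third, and so on. Each code can only just be decoded from all the decoy wins in its group. If a fraction $\delta$ of them is held back, a group of size $n$ can conceal a message of order $\delta n$ bits, which is enough to locate a group of order $\delta n$. Each fit opens one lock. After $r$ fits, a group of order $\delta^rk$ is still unlocated, and it spoils every long list once $\delta^r$ is much larger than $\alpha$.

Theorem 1 and Corollary 1 also hold, with a different $C$, when both methods use the two-decoy labels of [4] (Section S.1.4).

### 3.2 The exponent cannot be improved

For a given filter, let $A(\ell)$ be the set that Adaptive Knockoffs reports at level $\alpha$ when the label vector is $\ell$. The next theorem is proved in Supplementary Section S.2.

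**Theorem 2.** *Fix $r\ge1$ and $\varepsilon\in(0,1/3)$. There is a constant $C=C(r,\varepsilon)$ with the following property. Suppose that $\alpha\le1/C$ and*
$$k\ge C\,\alpha^{-1-1/r}\log^{1-1/r}(1/\alpha).$$
*Then for every $m$ and every filter there is an $r$-fit procedure at level $(1+\varepsilon)\alpha$ such that, whenever Assumption 2 holds and there are at most $k$ false nulls,*
$$P\big(|R|\ge|A(L)|-\varepsilon k\big)\ge1-\varepsilon.$$
*The procedure uses $k$ but does not depend on the distribution of the labels. It has $1-s$ equal to a constant multiple of $\alpha^{1/r}/\log^{1-1/r}(1/\alpha)$.*

The learner guesses which pseudo targets are decoy wins, runs the filter on the completed labels, and favors guesses that give many discoveries. This overfits, but we can bound by how much. Between fits, it reveals all labels outside a set that contains few true nulls, which makes the next guess cheaper.

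The slack in the level does not explain the difference between the two theorems. Applying Corollary 1(i) at level $(1+\varepsilon)\alpha$, and Theorem 1(a) at level $\alpha$, shows that the conclusion of Theorem 2 is false for $2/\alpha\le k\le c\,\alpha^{-1-1/r}$, where $c=c(r,\varepsilon)>0$.

## 4 Discussion

Limiting the number of fits to $r$ replaces the familiar requirement of $1/\alpha$ discoveries by a worst-case requirement of about $\alpha^{-1-1/r}$. For RESET itself the requirement is of order $\alpha^{-2}$, and the fraction of decoy wins held back at this threshold is of order $\alpha$. For small $\alpha$, the default fraction of one half cannot guarantee a match with every filter, however many discoveries are available.

These are worst-case statements. The example is engineered and our constants are large, so the results do not contradict RESET's good performance on peptide data. They show that a general guarantee of such performance must either restrict the data or change the split and the number of fits.

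Three questions remain open. The first is the factor $\log^{1-1/r}(1/\alpha)$ between our bounds when $r\ge2$. The second is whether Theorem 2 holds without Assumption 2. The third is whether an efficient learner can achieve it, since ours computes probabilities over all completions of the labels.

## S.1 Proof of Theorem 1

Throughout this section, $o(1)$ denotes a quantity that tends to $0$ as $C\to\infty$, for fixed $r$ and $\varepsilon$, uniformly in $\alpha$, $k$ and the procedure.

### S.1.1 Parameters and a code

Set
$$\delta=\max\{(C\alpha)^{1/r},\,1/(\alpha k)\}\le1,\qquad \lambda=\frac\varepsilon4,\qquad K=\Big\lceil\frac{8(r+3)}{\varepsilon}\Big\rceil,\qquad\gamma=\frac{\varepsilon^3}{1024}.$$
By (1), the event in part (b) implies $s\le1-\delta$.

There are levels $j=0,\dots,r+1$. Put $\delta_0=\delta_{r+1}=1$, and $\delta_j=\delta$ for $1\le j\le r$. Let $b_j=\lceil2/(\gamma\delta_j)\rceil$ and $m_0=K^{r+2}b_0\cdots b_r$. Then $m_0\le C_1\delta^{-r}$ for some $C_1=C_1(r,\varepsilon)$. Define
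$$n_{r+1}=\lfloor k/m_0\rfloor,\qquad n_j=Kb_jn_{j+1},\qquad m=Kn_0=m_0n_{r+1}\le k.$$
Write $C_2=C/(2C_1)$, and take $C$ large. Since $\delta^r\ge C\alpha$, $\alpha k\ge1/\delta$ and $n_r\ge n_{r+1}/\delta$, we have
$$n_{r+1}\ge C_2\alpha k\qquad\text{and}\qquad\delta_j^2n_j\ge C_2\quad\text{for all }j.\tag{2}$$
In particular, $m\ge(1-o(1))k$.

Finally, let $\mu_j=\lambda n_j/2$ and $g_j=\gamma\delta_jn_j$. Then $\mu_j\ge7g_j$, and $g_j/\sqrt{n_j}\to\infty$ by (2).

**Lemma 1.** *Let $7g\le\mu\le n$ and $g\ge2\sqrt n$, and let $\Sigma$ be a set of at most $2^g$ messages. There are nonempty lists $\mathcal C_\sigma$ of words in $\{0,1\}^n$, one for each $\sigma\in\Sigma$, with the following properties.*

*(i) A subcube with $d\le\mu-7g$ fixed coordinates contains at most a fraction $2\cdot2^{-d}$ of each list.*

*(ii) Let $\sigma$ be uniform on $\Sigma$ and let $z$ be uniform on $\mathcal C_\sigma$. Reveal each coordinate of $z$ independently with probability $\mu/n$. Then $\sigma$ can be recovered with error probability at most $n/(2g^2)+2^{2-g}$.*

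*Proof.* Fill each list with $M=\lceil2^{\mu-3g}\rceil$ independent uniform words.

In (i), the number of words of a list in a given subcube is binomial with mean at least $2^{4g}$. By Chernoff's bound and a union bound, (i) fails with probability at most $3^n2^g\exp(-2^{4g}/3)<1/2$.

In (ii), Chebyshev's inequality shows that fewer than $\mu-g$ coordinates are revealed with probability at most $n/(4g^2)$. Otherwise, a word from another list agrees with the revealed coordinates with probability at most $2^gM2^{-(\mu-g)}\le2^{1-g}$. By Markov's inequality, (ii) holds with probability at least $1/2$. Some choice of lists therefore satisfies both properties. ∎

### S.1.2 The example and the proof of (a)

All scores are equal, and the only feature of a hypothesis is its index. We group the hypotheses as follows.

- A level-$0$ *part* is a single hypothesis.
- A level-$j$ *cell* consists of $K$ level-$j$ parts.
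- A level-$(j+1)$ part consists of $b_j$ level-$j$ cells.

There are thus $n_j$ cells at level $j$.

**Candidates.** Every cell receives an ordered pair of *candidates*, which are hypotheses lying in two different parts of the cell. The *zone* $Z_j$ is the union of these two parts over all level-$j$ cells.

At level $0$, the candidates are the first two hypotheses of the cell. For $j=1,\dots,r+1$ in turn, call a hypothesis *available* at level $j$ if it lies outside $Z_0\cup\dots\cup Z_{j-1}$. Each level-$j$ cell independently draws its pair uniformly from the ordered pairs of available hypotheses in different parts.

By induction, exactly a fraction $(1-2/K)^j$ of every level-$j$ part is available. Consequently, the joint law of all candidates is uniform over the admissible configurations.

**Messages.** Let $\sigma_j$ list the ordered pairs of parts selected at level $j$. For $0\le j\le r$, the message $\sigma_{j+1}$ is uniform on a set of size at most
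$$K^{2n_{j+1}}\le2^{2n_j/b_j}\le2^{g_j}.$$
Fix a code from Lemma 1 with parameters $(n_j,\mu_j,g_j)$. Given the candidates, draw $z_j$ uniformly from $\mathcal C_{\sigma_{j+1}}$, independently for each $j$. Set $z_{r+1}=0$.

**True nulls.** Each cell is independently *active* with probability $\lambda$. An active level-$j$ cell $c$ contributes one true null: its first candidate if $z_{j,c}=0$, and its second if $z_{j,c}=1$. The true nulls receive independent fair labels. All other hypotheses are false nulls and target wins.

**Proof of (a).** Suppose the filter knows $Z_0,\dots,Z_j$, as it does initially for $j=0$. It reveals the labels in $Z_j$ that it has not yet seen. True nulls of earlier levels lie in earlier zones, and those of later levels lie outside $Z_j$. The new decoy wins are therefore exactly those of level $j$.

Each of them reveals one coordinate of $z_j$, and each coordinate is revealed independently with probability $\lambda/2=\mu_j/n_j$. By Lemma 1(ii), the filter recovers $\sigma_{j+1}$, and hence $Z_{j+1}$, with probability $1-o(1)$.

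Once $Z_0,\dots,Z_{r+1}$ are revealed, only false nulls remain. Their number is at least
$$(1-2(r+2)/K)\,m\ge(1-\varepsilon)k\ge k/2.$$
At any level of at least $2/k$, Adaptive Knockoffs stops by this time and reports all of them.

An $(r+1)$-fit procedure achieves the same by setting $s_i=1$ on $Z_{t-1}$ in round $t$. It then ranks the complement of all the zones, with $s=0$. ∎

### S.1.3 Proof of (b)

Fix an $r$-fit procedure and condition on its seed. For $1\le t\le r$, let $G_{t-1}$ be the set of hypotheses with $s_i\le1-\delta$ in round $t$. If the final $s$ is at most $1-\delta$ and at least $\varepsilon m$ hypotheses are ranked, let $G_r$ consist of the top $\lceil\varepsilon m\rceil$ of them. Otherwise let $G_r=\emptyset$. Then $G_0\supseteq G_1\supseteq\dots\supseteq G_r$.

Define the *view* $V_t$ to be the list of all decoy wins $i$ such that $U_i\le1-\delta$ or $i\notin G_{t-1}$, together with their values $U_i$. Let $V_0$ be empty. The view $V_t$ determines everything the procedure sees in its first $t$ rounds, so it determines $G_0,\dots,G_t$.

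Moreover, let $v$ be a possible value of $V_t$, and let $G_{t-1}(v)$ be the set that $v$ determines. By induction on the rounds,
$$V_t=v\iff v\text{ lists exactly the decoy wins with }U_i\le1-\delta\text{ or }i\notin G_{t-1}(v).\tag{3}$$

We regard the label and the value $U$ of a cell's true null as variables attached to the cell. Let $D_j$ count the level-$j$ cells whose true null is a decoy win, so $D_j\sim\mathrm{Bin}(n_j,\lambda/2)$.

A cell at level $j\in\{1,\dots,r\}$ is *marked* if its true null is a decoy win with $U>1-\delta$. A cell at level $r+1$ is marked if its true null is a target win. In both cases, a cell is marked with probability $\lambda\delta_j/2$. Let $F_j$ count the marked level-$j$ cells with both candidates in $G_{j-1}$, and define
$$B_j=\{|G_{j-1}|\ge\varepsilon m,\ F_j<8g_j\}.$$
We will show that every $B_j$ is unlikely. Let $P^{(j)}$ be the law obtained by replacing $z_j$ with an independent uniform word.

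**Lemma 2.** *For $0\le j\le r$, we have $P^{(j)}(B_{j+1})=o(1)$.*

*Proof.* Write $n=n_{j+1}$. Call a level-$(j+1)$ cell *free* if it contains no candidate of a later level. Condition on $z_{j+1}$, on all variables of the other levels, and on all variables of the level-$(j+1)$ cells that are not free.

Under $P^{(j)}$, no word depends on $\sigma_{j+1}$. Also, any choice of pairs in the free cells is compatible with the later candidates. The free cells are therefore conditionally independent. Each has a uniform pair of available candidates, and its activity, label and $U$ keep their original law.

Now condition on $V_j$ as well, which fixes $G_j$. By (3), this imposes a separate constraint on each free cell, so the free cells remain independent. Call a free cell *quiet* if it contributes no level-$(j+1)$ decoy win to $V_j$.

Let $\rho_c$ be the fraction of the available hypotheses of cell $c$ that lie in $G_j$. A uniform pair lies in $G_j$ with probability at least $\rho_c(\rho_c-1/K)$. A marked cell with both candidates in $G_j$ is necessarily quiet, because the sets $G_t$ are nested. Conditioning on being quiet can thus only increase the probability of that event. Hence each quiet cell is counted in $F_{j+1}$ with conditional probability at least
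$$\tfrac12\lambda\delta_{j+1}\,\rho_c(\rho_c-1/K).$$

We next bound the number of hypotheses that this calculation ignores.

- At most $2(r+1)m/K$ hypotheses are unavailable.
- At most $2\sum_{i\ge j+2}n_i\le4n/K$ cells are not free.
- With probability $1-o(1)$, at most $\lambda n$ free cells are not quiet, since their number is at most $D_{j+1}$.

Together these account for at most $\varepsilon m/2$ hypotheses. If $|G_j|\ge\varepsilon m$, it follows that $\sum_c\rho_c\ge\varepsilon n/2$, where the sum is over the quiet cells. By the Cauchy–Schwarz inequality,
$$\sum_c\rho_c(\rho_c-1/K)\ge\frac{\varepsilon n}2\Big(\frac\varepsilon2-\frac1K\Big)\ge\frac{\varepsilon^2n}8.$$
So $F_{j+1}$ is at least a sum of conditionally independent indicators whose mean is at least $\varepsilon^3\delta_{j+1}n/64=16g_{j+1}$. By Chebyshev's inequality, this sum is below $8g_{j+1}$ with probability at most $1/(4g_{j+1})=o(1)$. ∎

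**Lemma 3.** *For $1\le j\le r$,*
$$P\big(B_{j+1}\cap\{D_j-F_j\le\mu_j-7g_j\}\big)\le2P^{(j)}(B_{j+1}).$$

*Proof.* Fix all variables except $z_j$. They have the same joint law under $P$ and $P^{(j)}$. By (3), the words $z_j$ that produce a given view $V_j$ form a subcube. On this subcube, $G_{j-1}$, $G_j$, $F_j$ and the indicator of $B_{j+1}$ are constant.

The coordinate of a cell is unconstrained if that cell contributes no decoy win. It is also unconstrained if the cell is counted in $F_j$, since then neither value puts its decoy win in the view. The subcube therefore has at most $D_j-F_j$ fixed coordinates.

If $D_j-F_j\le\mu_j-7g_j$, Lemma 1(i) shows that the subcube is at most twice as likely under $P$ as under $P^{(j)}$. Summing over these subcubes and averaging over the fixed variables proves the lemma. ∎

The event $B_1$ does not involve $z_0$, so $P(B_1)=P^{(0)}(B_1)=o(1)$.

Now let $1\le j\le r$. If $B_{j+1}$ occurs but $B_j$ does not, then $|G_{j-1}|\ge|G_j|\ge\varepsilon m$, and so $F_j\ge8g_j$. By Chebyshev's inequality, $D_j\le\mu_j+g_j$ with probability $1-o(1)$. Lemmas 2 and 3 thus give
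$$P(B_{j+1})\le P(B_j)+o(1)+2P^{(j)}(B_{j+1})=P(B_j)+o(1).$$
Hence $P(B_{r+1})=o(1)$.

On the event in (b), we have $|G_r|\ge\varepsilon m$, and every target win in $G_r$ is reported. Unless $B_{r+1}$ occurs, the list then contains at least $F_{r+1}\ge8\gamma n_{r+1}$ false discoveries. By (2) and $m\le k$, its false discovery proportion is at least $8\gamma C_2\alpha$. The FDR is at most $\alpha$ by Proposition 1, so Markov's inequality bounds the probability in (b) by
$$P(B_{r+1})+\frac1{8\gamma C_2}=o(1).$$
Taking $C$ large completes the proof. ∎

### S.1.4 Two decoys

With two decoys per target, a true null is a target win with probability $1/3$, and both methods halve their FDR estimates. The bound in (1) becomes $1/(2\alpha m)$.

Take $\delta=\max\{(C\alpha)^{1/r},1/(2\alpha k)\}$, $\mu_j=2\lambda n_j/3$ and $\gamma=\varepsilon^3/1536$. The second bound in (2) loses a factor of $2$. A cell is now marked with probability at least $\lambda\delta_j/3$, so the mean in Lemma 2 is still at least $16g_{j+1}$. We have $D_j\sim\mathrm{Bin}(n_j,2\lambda/3)$, so $D_j\le\lambda n_j$ still holds with probability $1-o(1)$. The rest of the proof is unchanged. Corollary 1(i) holds with its upper bound on $k$ halved, which can be absorbed into $C$.

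## S.2 Proof of Theorem 2

Condition on $S$, and let $N$ be its complement. Then $|S|\le k$, and the labels in $N$ are independent fair coins. Put
$$\eta=\frac{\varepsilon^2}{10r},\qquad\theta=\frac\eta3,\qquad J=\lceil2/\eta\rceil,\qquad\kappa=\log(1/\alpha).$$

### S.2.1 An exponential bound for Adaptive Knockoffs

The following is a version of the bounds in [6].

**Lemma 4.** *Let $\ell$ be a random label vector whose coordinates in $N$ are independent fair coins, independent of its coordinates in $S$. For every $w>0$,*
$$P\big(|A(\ell)\cap N|>(1+\eta)\alpha|A(\ell)|+w\big)\le e^{-\theta w}.$$

*Proof.* After the procedure stops, continue revealing labels in a fixed order. Condition on the labels in $S$ and on the number of decoy wins in $N$. Each label revealed in $N$ is then a uniform draw, without replacement, from the remaining labels in $N$. Removing the conditioning shows that the labels in $N$, listed in order of revelation, are i.i.d. fair coins.

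Read this sequence backwards. Let $T_n$ and $D_n$ count the target and decoy wins among its first $n$ terms. The process $\exp\{\theta(T_n-(1+\eta)D_n)\}$ is a supermartingale, because
$$\tfrac12\big(e^\theta+e^{-(1+\eta)\theta}\big)\le\exp\big\{-\eta\theta/2+(1+\eta/2)^2\theta^2/2\big\}\le1.$$
If $A(\ell)\ne\emptyset$, then for some $n$ we have $T_n=|A(\ell)\cap N|$ and $D_n\le\alpha|A(\ell)|$. Ville's maximal inequality gives the result. ∎

### S.2.2 The procedure

Let $\delta=(c_0\alpha/\kappa^{r-1})^{1/r}$, where $c_0=c_0(r,\varepsilon)$ is chosen below. Set $s=1-\delta$ and $p=\delta/(1+\delta)$. Starting from $\Lambda_1=\delta k$, define recursively
$$w_t=\frac{2\Lambda_t+\log(J/\eta^2)}{\theta},\qquad\nu_t=J(4\alpha k+w_t),\qquad\Lambda_{t+1}=\delta\Big(\frac{\kappa\nu_t}\eta+\alpha k\Big),$$
and put $\beta_t=\eta e^{-\Lambda_t}$.

There is a constant $C_0=C_0(r,\varepsilon)$ such that
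$$w_1\le C_0(\delta k+1),\qquad w_{t+1}\le u(w_t+\alpha k)+C_0,$$
where $u=C_0\delta\kappa=C_0(c_0\alpha\kappa)^{1/r}$. Choose $c_0=\varepsilon\eta/(2C_0^r)$. Then $u\to0$ as $C\to\infty$. Once $u\le1/2$, induction gives
$$w_t\le C_0\delta k\,u^{t-1}+2u\alpha k+2C_0.$$
For $t=r$, the first term equals $\varepsilon\eta\alpha k/2$. Since $\alpha k\ge C$, for large $C$ we obtain
$$w_t\le\eta k/4\quad(1\le t\le r),\qquad w_r\le\varepsilon\eta\alpha k,\qquad\alpha\le\eta/16,\qquad\delta\alpha k\ge Cc_0^{1/r}.\tag{4}$$

The procedure constructs nested sets, starting from $G_0=\{1,\dots,m\}$. In round $t$ it uses $s_i=s$ on $G_{t-1}$ and $s_i=1$ elsewhere. It therefore knows the training decoys and every label outside $G_{t-1}$.

Let $p_1=p$, and let $p_t=\alpha p$ for $t\ge2$. The distribution $Q_t$ on label vectors keeps the known labels, and independently gives each pseudo target in $G_{t-1}$ the label $-1$ with probability $p_t$.

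**Fit $t<r$.** Start with $G_t=\emptyset$, and write
$$\mathcal E(G)=\{\ell:\ |(A(\ell)\cap G_{t-1})\setminus G|>\eta k\}.$$
While $Q_t(\mathcal E(G_t))>\beta_t$ and fewer than $J$ draws have been made, draw $\ell$ from $Q_t$ conditioned on $\mathcal E(G_t)$, and add $A(\ell)\cap G_{t-1}$ to $G_t$.

**Fit $r$.** For integers $a\ge0$, write
$$\mathcal E_a=\{\ell:\ |A(\ell)\setminus G_{r-1}|\le(r-1)\eta k,\ \ |A(\ell)|\ge a\}.$$
Let $a$ be the largest such integer with $Q_r(\mathcal E_a)>\beta_r$. Draw $\ell$ from $Q_r$ conditioned on $\mathcal E_a$, and rank the set $\hat A=A(\ell)\cap G_{r-1}$ in any order. Its members are pseudo targets, since they have label $1$ under $\ell$. If there is no such integer, set $a=-1$ and rank nothing.

### S.2.3 Two changes of measure

Let $\Omega_1$ be the sure event, and let $\Omega_t=\{|G_{t-1}\cap N|\le\nu_{t-1}\}$ for $t\ge2$. Let $\Pi_t$ be the product law under which the labels in $N$ are fair and each label in $S$ is $-1$ with probability $p_t$. Lemma 4 applies to $\Pi_t$. We will use
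$$(1-p)^{-1}=1+\delta\qquad\text{and}\qquad(1-\alpha p)^{-1}\le1+\alpha\delta.$$

**Lemma 5.** *(i) If the family $\mathcal E$ is determined by the first $t$ rounds, including the learner's draws, then*
$$P\big(\Omega_t,\ Q_t(\mathcal E)\le\beta_t,\ L\in\mathcal E\big)\le2\eta.$$
*(ii) For every fixed family $\mathcal E$,*
$$E\big[1_{\Omega_t}Q_t(\mathcal E)\big]\le e^{\Lambda_t}\,\Pi_t(\mathcal E).$$

*Proof.* (i) Condition on the first $t$ rounds. The pseudo targets in $G_{t-1}\cap N$ are then decoy wins independently with probability $p$, and those in $S$ are target wins.

For $t=1$, the density of this law with respect to $Q_1$ is at most $(1+\delta)^k\le e^{\Lambda_1}$.

For $t\ge2$, consider a vector in which $h$ of these pseudo targets are decoy wins. The density at this vector is at most
$$\alpha^{-h}(1+\alpha\delta)^k\le e^{\kappa h+\alpha\delta k}.$$
On $\Omega_t$, Markov's inequality shows that the true labels have $h\le\delta\nu_{t-1}/\eta$ with conditional probability at least $1-\eta$. For such $h$ the density is at most $e^{\Lambda_t}$.

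In both cases, the probability in (i) is at most $\eta+e^{\Lambda_t}\beta_t=2\eta$.

(ii) Let $Y$ be the set of training decoys in round 1. Let $\Pi_t^Y$ be the product law that gives label $-1$ to $Y$, to each member of $N\setminus Y$ with probability $p$, and to each member of $S$ with probability $p_t$. Its average over $Y$ is $\Pi_t$, since $s/2+(1-s/2)p=1/2$. For $t=1$ we have $Q_1=\Pi_1^Y$, which proves the claim.

Let $t\ge2$, and condition on $Y$ and on the learner's seed. Fix a vector $\ell$ that equals $-1$ on $Y$. Let $G$ be the set $G_{t-1}$ that the procedure would construct if $\ell$ were the true label vector.

If $Q_t(\ell)>0$, then $\ell$ agrees with $L$ outside the actual $G_{t-1}$. By induction on the rounds, the two runs coincide, and so $G_{t-1}=G$. Hence the conditional expectation of $1_{\Omega_t}Q_t(\ell)$ is zero unless $|G\cap N|\le\nu_{t-1}$. In that case it is at most
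$$P(L=\ell\text{ outside }G\mid Y)\prod_{i\in G\setminus Y}p_t^{1\{\ell_i=-1\}}(1-p_t)^{1\{\ell_i=1\}}.$$
This expression and $\Pi_t^Y(\ell)$ are both products over the hypotheses, and their factors differ only on $G\cap N$ and on $S\setminus G$. Each factor in $G\cap N$ is larger by at most a factor of $1+\delta$. Each factor in $S\setminus G$ is larger by at most a factor of $1+\alpha\delta$. The ratio is therefore at most
$$\exp(\delta\nu_{t-1}+\alpha\delta k)\le e^{\Lambda_t}.$$
Summing over $\ell\in\mathcal E$ and averaging proves (ii). ∎

### S.2.4 Completing the proof

Call a vector $\ell$ *faulty* in round $t$ if
$$|A(\ell)\cap N|>(1+\eta)\alpha|A(\ell)|+w_t.$$
Every draw in round $t$ comes from $Q_t$ conditioned on a family of probability greater than $\beta_t$. By Lemmas 4 and 5(ii),
$$P(\Omega_t,\ \text{some draw in round }t\text{ is faulty})\le Je^{\Lambda_t-\theta w_t}/\beta_t=\eta.$$
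If $\ell$ is not faulty, then $|A(\ell)|\le k+2\alpha|A(\ell)|+w_t$. By (4), this gives
$$|A(\ell)|\le2k\qquad\text{and}\qquad|A(\ell)\cap N|\le4\alpha k+w_t\le\eta k/2.$$

**Rounds $t<r$.** Suppose that $\Omega_t$ holds and that no draw in round $t$ is faulty. Then $\Omega_{t+1}$ holds. Each draw adds more than $\eta k/2$ members of $S$ to $G_t$, so fewer than $J$ draws are made. The loop therefore ends with $Q_t(\mathcal E(G_t))\le\beta_t$. By Lemma 5(i), apart from an event of probability $2\eta$,
$$|(A(L)\cap G_{t-1})\setminus G_t|\le\eta k.$$

**Round $r$.** Summing the last bound over $t<r$ gives $|A(L)\setminus G_{r-1}|\le(r-1)\eta k$. By the choice of $a$, we have $Q_r(\mathcal E_{a+1})\le\beta_r$, so Lemma 5(i) applies to $\mathcal E_{a+1}$. Altogether, with probability at least $1-3r\eta$, no draw is faulty and $|A(L)|\le a$.

If $|A(L)|\le\varepsilon k$, there is nothing to prove. We may therefore assume that the final draw $\ell$ is not faulty and that $y=|A(\ell)|\ge a$ satisfies $\varepsilon k<y\le2k$. By (4),
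$$|\hat A|\ge y-r\eta k\qquad\text{and}\qquad|\hat A\cap N|\le(1+2\eta)\alpha y.$$

Given the $r$ rounds, the number $\hat D$ of decoy wins in $\hat A$ is $\mathrm{Bin}(|\hat A\cap N|,p)$. Its mean and variance are both at most $(1+2\eta)\delta\alpha y$, and $\delta\alpha y\ge\varepsilon Cc_0^{1/r}$. For large $C$, Chebyshev's inequality shows that, with conditional probability at least $1-\eta$,
$$1+\hat D\le(1+3\eta)\delta\alpha y.$$
On this event $\hat D\le\eta y$. The number $\hat T$ of target wins in $\hat A$ then satisfies
$$\hat T\ge y-r\eta k-\eta y\ge(1-\varepsilon/5)\,y.$$
Consequently,
$$\frac1{1-s}\cdot\frac{1+\hat D}{\hat T}\le\frac{1+3\eta}{1-\varepsilon/5}\,\alpha\le(1+\varepsilon)\alpha.$$
SeqStep+ at level $(1+\varepsilon)\alpha$ therefore reports all $\hat T$ target wins in $\hat A$, and
$$|R|\ge y-(r+2)\eta k\ge|A(L)|-\varepsilon k.$$
The total probability of the excluded events is at most $(3r+1)\eta\le\varepsilon$. ∎
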